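\documentclass[12pt, onecolumn, journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ts}{\tau_{*}}
\newcommand{\xs}{x_{*}}

\begin{document}

\title{Tradeoff of age-of-information and power over all causal codes: second-order asymptotics for the Gaussian channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor on a power budget has to decide when to sample and how fast to send each sample. Existing analyses of this age-power tradeoff fix a packet architecture and optimize a scheduler within it. We characterize the tradeoff over all causal encoders and decoders, for independent uniform $k$-nat samples generated at will and a constraint $P$ on the long-term expected power. On the additive white Gaussian noise channel without feedback, the minimum average age is $k\,a(P)+b(P)\sqrt{k\ln k}+o(\sqrt{k\ln k})$ as $k\to\infty$, with $a$ and $b$ explicit. With noiseless feedback it is $k\,a(P)+\cO(\sqrt k)$. Periodic transmission with a fixed block-length attains the first term, and it idles for a positive fraction of the time exactly when the signal-to-noise ratio is below about $12$~dB. A constant-power block code decoded only at its end does not attain the second term. That term is attained by codewords ending in a low-power tail for which the decoder rarely waits. For a class of memoryless channels that includes discrete channels with a zero-cost input and coherent Rayleigh block fading, we show that the first-order term is attained by time-sharing schedules that alternate two block-lengths. Alternation is unnecessary for Rayleigh fading, but necessary for an explicit discrete channel.
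\end{abstract}

\section{Introduction}
In remote monitoring, the freshness of the receiver's knowledge is commonly measured by the age of information (AoI) \cite{kaul}. A battery-powered sensor can lower the average AoI (AAoI) by sampling more often or by sending each sample faster, and both cost energy. With packets of finite length it must also pay for the redundancy that makes them reliable.

Sudarsanan, Vineeth and Murthy \cite{svm} studied this tradeoff for a transmitter that chooses the block-length of each packet, with the power set by a reliability constraint. Their central question is whether fixed transmission time (FTT) policies lose anything against adaptive ones. Among the packet generation models that they compared, the best was the one controlled by the transmitter. They left the joint control of generation times and block-lengths as future work.

Block-length adaptation is only one of the freedoms that a transmitter has. It may also vary its power within a codeword, abandon or superpose packets, code across samples, or use feedback in every symbol. To know how good FTT policies are, one needs the smallest AAoI that the channel permits at a given power. This paper determines that limit asymptotically in the packet length.

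\noindent\textbf{Prior work:}
Besides \cite{svm}, the closest work is by Arafa and Ulukus \cite{arafa}. They formulate the joint choice of update times and energy-dependent delays on an error-free link, note that the problem is non-convex, and find the best update times for given delays. Zhou et al.\ \cite{zhou} treat a related problem for a processor with adjustable speed, giving structural results and a value iteration algorithm. The choice among block-lengths with different error probabilities is studied with acknowledgements in \cite{yao} and without them in \cite{wegener}, where a constant block-length is shown to be suboptimal in general. Li et al.\ \cite{li} prove that zero-wait updating is asymptotically optimal on a reliable bit pipe with a given, slowly varying rate.

Particular coding schemes are analyzed in \cite{yates,devassy}. An excess age of order $\sqrt{k\ln k}$ already appears in \cite{yates} for fixed-redundancy codes on the erasure channel. In all these works the packet architecture or the bit pipe is part of the model. To our knowledge, no matching converse for the age-power tradeoff over all codes on a noisy channel was known, even to first order.

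\noindent\textbf{Contributions:}
We consider independent uniform $k$-nat samples generated at will and a fixed constraint on the long-term expected power. The main contribution is Proposition~\ref{prop:main}, for the additive white Gaussian noise (AWGN) channel as $k\to\infty$. It gives the first two terms of the minimum AAoI over all causal codes without feedback. It also shows that feedback leaves the first term unchanged and removes the second.

Other contributions are the following.
\begin{enumerate}
\item On the AWGN channel, FTT policies are optimal to first order, and their second-order term is too large by at least an explicit factor (Proposition~\ref{prop:ftt}).
\item We consider the continuous-time version of the packet model of \cite{svm}, with energy convex in the logarithm of the duration and error probability $\epsilon$. Time-shared FTT policies with an age threshold are then within a factor $1/(1-\epsilon)$ of the best joint policy, at every packet length (Proposition~\ref{prop:packet}).
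\item For memoryless channels satisfying two regularity conditions, the first-order tradeoff is given by schedules of period two and time-sharing. Period one suffices for coherent Rayleigh block fading, but not for every discrete channel (Propositions~\ref{prop:general} and~\ref{prop:examples}).
\end{enumerate}
Our converses build on the change-of-measure method of \cite{verduhan,ppv}, and our codes use threshold decoding as in \cite{ppv,ppvfb}. Other borrowed steps are credited where they occur.

\noindent\textbf{Notation:}
Information is measured in nats unless stated otherwise. We write $y^+=\max(y,0)$, $Y^t=(Y_1,\dots,Y_t)$ and $W_{<r}=(W_s)_{s<r}$, and $\mathbb{Q}$ is the Gaussian tail function. The symbols $\cO$, $\Omega$ and $o$ refer to $k\to\infty$ with $P$ fixed.

\section{System Model and Problem Statement}

\subsection{Model for the channel and the transmit energy}
Slot $t=1,2,\dots$ occupies the interval $(t-1,t]$. Until Section~\ref{sec:general} the channel is $Y_t=X_t+Z_t$, with independent $Z_t\sim\mathcal N(0,1)$. Its capacity and dispersion at power $p$ are
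\[
C(p)=\tfrac12\ln(1+p),\qquad V(p)=\frac{p(p+2)}{2(1+p)^2}.
\]
Sending $k$ nats at capacity in $k\tau$ slots takes energy $kE(\tau)$, where
\begin{equation}\label{eq:E}
E(\tau)=\tau\bigl(e^{2/\tau}-1\bigr)=\sum_{i\ge1}\frac{2^i\tau^{1-i}}{i!}.
\end{equation}
The series shows that $E$ is decreasing and strictly convex in $\ln\tau$. Put $\psi(p)=(1+p)\ln(1+p)-p$. At $\tau=1/C(p)$ we have $E(\tau)=\tau p$ and $E'(\tau)=-\psi(p)$. The function $E$ is only a tool for the analysis, and places no restriction on the codes.

\subsection{Causal codes and the tradeoff problem}
At each time $s=0,1,\dots$ a new sample $W_s$ is available to the transmitter. The samples are independent and uniform on a set of size $e^k$. The two ends share a random variable $\Theta$, independent of the samples and the noise.

A \emph{causal code without feedback} chooses $X_t$ as a function of $(\Theta,W_{<t})$. A code \emph{with feedback} may also use $Y^{t-1}$. At each time $t$ the receiver, as a function of $(\Theta,Y^t)$, either stays silent or outputs one pair $(s,\hat W)$ with $s<t$. If $\hat W=W_s$, the sample with timestamp $s$ is \emph{delivered} at time $t$. Let $U(t)$ be the largest timestamp delivered by time $t$, or $0$ if there is none. The age is $A[t]=t-U(t)$, and
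\[
\overline A=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Exp A[t],\qquad
\overline P=\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\Exp X_t^2 .
\]

\noindent\textbf{AAoI-Power Tradeoff Problem:}
For $P>0$, find the infimum of $\overline A$ subject to $\overline P\le P$. We denote it by $A^*(k,P)$ without feedback and by $A^*_{\rm fb}(k,P)$ with feedback.

Wrong outputs carry no penalty in this definition, which makes the lower bounds stronger. Our codes lose each transmitted packet with probability tending to zero. Requiring a fixed per-packet reliability $1-\epsilon<1$ would therefore not change the asymptotic limits.

\section{AAoI-Power tradeoff for the Gaussian channel}
Since $\psi(p)/p$ increases from $0$ to $\infty$, the equation $\psi(p)=2p$ has a unique positive root $P_c\approx15.80$, or $11.99$~dB. Define the \emph{head power} $S$ and the \emph{tail power} $S_0<S$ by
\[
\psi(S)=\max\{\psi(P),2P\},\qquad \psi(S_0)=\frac{\psi(S)-2P}{3}.
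\]
If $P<P_c$, then $S>P$ and $S_0=0$. If $P\ge P_c$, then $S=P$. Set $\ts=1/C(S)$ and $\xs=\ts S/P\ge\ts$, and define
\begin{align*}
a=a(P)&=\ts+\frac{\xs}{2}=\begin{cases}(1+S)/P,&P\le P_c,\\ 3/\ln(1+P),&P\ge P_c,\end{cases}\\
b=b(P)&=a(P)\,\frac{1+S_0}{1+S}\,\sqrt{\frac{V(S)}{C(S)}} .
\end{align*}

\begin{proposition}[Main result]\label{prop:main}
On the AWGN channel, for every $P>0$ and as $k\to\infty$,
\[
A^*(k,P)=k\,a(P)+b(P)\sqrt{k\ln k}+o\bigl(\sqrt{k\ln k}\bigr)
\]
and
\[
k\,a(P)-\cO(\sqrt k)\;\le\;A^*_{\rm fb}(k,P)\;\le\;k\,a(P)+\cO(\ln k).
\]
\end{proposition}

We first solve a deterministic scheduling problem. We then give upper bounds, and finally reduce an arbitrary code to the deterministic problem to obtain the lower bounds.

\subsection{A deterministic scheduling formulation}
A \emph{serial schedule} on $[0,T]$ is a sequence of ordered intervals $J_j=[\sigma_j,\sigma_j+\tau_j]$, $1\le j\le N$, with disjoint interiors. Update $j$ is generated at the start of $J_j$ and delivered at its end. Put $\sigma_0=0$, $\sigma_{N+1}=T$, $\tau_{N+1}=0$ and $x_j=\sigma_{j+1}-\sigma_j$, so that $x_j\ge\tau_j$ for $1\le j\le N$. As in \cite{arafa}, the area under the age curve is
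\[
\cA_{\rm s}=\sum_{j=0}^N\bigl(\tfrac12x_j^2+x_j\tau_{j+1}\bigr).
\]
This is not a convex function of the schedule, so Jensen's inequality does not apply.

Let $\gamma>0$, and let $f\ge0$ be a cost defined on an interval of durations. Put $u(\tau)=f(\tau)-\frac12(\gamma-\tau)^2$. For $x\ge\tau$ and $x'\ge\tau'$ define
\begin{align*}
\Gamma(\tau,x,\tau',x')&=\tfrac12(x^2+x'^2)+x\tau'+x'\tau-\gamma(x+x')+f(\tau)+f(\tau'),\\
\Phi(\tau,x,\tau')&=\tfrac12(x+\tau'-\gamma)^2+\tfrac12u(\tau)+\tfrac12u(\tau').
\end{align*}
Here $\Gamma$ is the Lagrangian cost of one period of a schedule that alternates $(\tau,x)$ and $(\tau',x')$. The next proposition shows that such schedules control all others.

\begin{proposition}\label{prop:serial}
\begin{enumerate}
\item Every serial schedule satisfies
\begin{equation}\label{eq:serial}
\cA_{\rm s}-\gamma T+\sum_{j=1}^Nf(\tau_j)\ \ge\ \sum_{j=1}^{N-1}\Phi(\tau_j,x_j,\tau_{j+1})-\gamma^2 .
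\end{equation}
\item We have $2\Phi(\tau,x,\tau')\ge\min_{y\ge\tau,\,y'\ge\tau'}\Gamma(\tau,y,\tau',y')$.
\item Let $\bar x=(x+x')/2$ and $\bar\tau=\sqrt{\tau\tau'}$. If $f$ is convex in $\ln\tau$, then $\Gamma(\tau,x,\tau',x')\ge\Gamma(\bar\tau,\bar x,\bar\tau,\bar x)$. The inequality is strict if the convexity is strict and $\tau\ne\tau'$.
\end{enumerate}
\end{proposition}
\begin{proof}
Completing squares, the left side of \eqref{eq:serial} equals
\[
\sum_{j=0}^N\tfrac12(x_j+\tau_{j+1}-\gamma)^2+\sum_{j=1}^Nu(\tau_j)-\tfrac12\gamma^2 .
\]
This settles the case $N=0$. Otherwise, subtracting the sum of the $\Phi$ terms leaves $-\gamma^2/2$ and two terms of the form $\frac12[(y-\gamma)^2+u(\tau)]$ with $y\ge\tau$. Such a term is nonnegative if $\tau\ge\gamma$, and at least $-\gamma^2/4$ if $\tau<\gamma$. This proves part 1.

Similarly, $\Gamma(\tau,y,\tau',y')=\frac12(y+\tau'-\gamma)^2+\frac12(y'+\tau-\gamma)^2+u(\tau)+u(\tau')$. The two squares have the same minimum $((\tau+\tau'-\gamma)^+)^2$, which gives part 2.

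For part 3 let $y=\sqrt{xx'}$, so that $\bar\tau\le y\le\bar x$. Then
\[
\tfrac12(x^2+x'^2)+x\tau'+x'\tau\ \ge\ 2\bar x^2-y^2+2y\bar\tau=\bar x^2+2\bar x\bar\tau+(\bar x-y)(\bar x+y-2\bar\tau).
\]
The last product is nonnegative, and $f(\tau)+f(\tau')\ge2f(\bar\tau)$.
\end{proof}

For the AWGN channel we use the multipliers
\[
\gamma=\xs+\ts,\qquad \beta=\frac{a\xs}{2(1+S)},\qquad \mu=\frac{\xs}{2}-\beta P,\qquad \nu=2\beta(1+S_0),
\]
and the cost $f(\tau)=\beta E(\tau)+\mu\tau$. Here $\beta$, $\mu$ and $\nu$ are the prices of energy, channel time and redundancy. For $P\le P_c$ we have $\beta=\xs/(2P)$, and for $P\ge P_c$ we have $\beta=3\ts/(2(P+\psi(P)))$. In both cases, substitution gives
\begin{equation}\label{eq:mult}
\mu=\beta\psi(S_0)\ge0,\qquad f(\ts)=\tfrac12\xs^2,\qquad f'(\ts)=-\xs,\qquad \gamma-\mu-\beta P=a .
\end{equation}
The convex function $\beta p+\mu-\nu C(p)$ and its derivative both vanish at $S_0$. Together with the definition of $b$, this gives
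\begin{equation}\label{eq:nu}
\beta p+\mu\ge\nu C(p)\ \text{ for all }p\ge0,\qquad b=\frac{\nu}{\xs}\sqrt{\ts V(S)} .
\end{equation}

\begin{proposition}\label{prop:unique}
With these choices, $\Gamma\ge0$ and $\Phi\ge0$. Moreover, $\Gamma$ vanishes only if $\tau=\tau'=\ts$, and $\Phi$ vanishes only at $(\ts,\xs,\ts)$.
\end{proposition}
\begin{proof}
The cost $f$ is strictly convex in $\ln\tau$, so \eqref{eq:mult} gives $f(\tau)\ge\frac12\xs^2-\xs\ts\ln(\tau/\ts)$. Hence
\[
\tfrac12\Gamma(\tau,x,\tau,x)\ \ge\ \tfrac12(x-\xs)^2+(x-\xs)(\tau-\ts)+\xs\int_{\ts}^{\tau}\frac{y-\ts}{y}\,dy .
\]
If $\tau>\xs$, all three terms are positive. If $\tau\le\xs$, the last term is at least $\frac12(\tau-\ts)^2$, strictly so when $\tau\ne\ts$, and the sum is at least $\frac12(x+\tau-\gamma)^2$. Parts 2 and 3 of Proposition~\ref{prop:serial} now show that $\Gamma$ and $\Phi$ are nonnegative, and positive unless $\tau=\tau'=\ts$. Finally, $\Phi(\ts,x,\ts)=\frac12(x-\xs)^2$.
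\end{proof}

\subsection{Upper bounds on the tradeoff}
A lost packet raises the age by order $k$ for a whole period. The loss probability should therefore be about $k^{-1/2}$, which calls for redundancy of order $\sqrt{k\ln k}$. Most packets can be decoded without most of this redundancy, so it can be sent slowly and cheaply after the rest.

\noindent\textbf{Head-and-tail code:}
Samples are taken periodically, about $k\xs$ slots apart. Each codeword has a head of about $k\ts$ slots at power close to $S$. It ends in a tail of $\cO(\sqrt{k\ln k})$ slots at power close to $S_0$. The receiver tries to decode after the head, and waits for the tail only if that attempt gives no answer.

\begin{proposition}\label{prop:upper}
For every $\delta>0$ and all large $k$, there is a head-and-tail code without feedback that has $\overline P\le P$, packet loss probability $\cO(k^{-1/2})$, and $\overline A\le ka+(b+\delta)\sqrt{k\ln k}$. There is also a code with feedback that has $\overline P\le P$, packet loss probability at most $k^{-2}$, and $\overline A\le ka+\cO(\ln k)$.
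\end{proposition}
The proof is in Appendix~\ref{app:upper}. The second code uses feedback only to signal that the receiver has decoded.

\subsection{Lower bounds on the tradeoff}\label{sec:lower}
Fix a code with $\overline P\le P$ and a horizon $T$. An \emph{update} is a delivery that increases $U$. Let $s_1<\dots<s_N$ and $d_1<\dots<d_N\le T$ be the timestamps and delivery times of the updates, and let $s_0=0$. Put
\[
\cA=\int_0^T\bigl(t-U(\lfloor t\rfloor)\bigr)dt=\sum_{t=0}^{T-1}A[t]+\frac T2 .
\]

A \emph{cell} is a nonempty interval $I=(r,t]$ with integer endpoints. Let $e(I)$ be the energy sent in it, let $p_I=e(I)/|I|$, and write $e_T=e((0,T])$. With the reference laws $Q_i=\mathcal N(0,1+i/k)$, $i=0,1,\dots$, define
\begin{equation}\label{eq:L}
L_i(I)=\sum_{n\in I}\ln\frac{dP_{Y|X=X_n}}{dQ_i}(Y_n)+\ln\bigl[4k^2|I|(|I|+1)(i+1)(i+2)\bigr].
\end{equation}
The second term is a \emph{penalty}, which pays for choosing the cell and the index in hindsight. Similar penalties occur in universal coding of piecewise stationary sources \cite{willems}. We call $\ell(I)=L_{\lceil kp_I\rceil}(I)$ the information in $I$.

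A random partition $\cP$ of $(0,T]$ is \emph{admissible} if it has at most $4N+1$ cells and their endpoints include every $s_j$ and $d_j$. Its \emph{surplus} is
\[
R=\sum_{I\in\cP}\ell(I)-Nk .
\]
Fix $0<\eta<\ts/20$ and let $w=\lceil\eta k\rceil$. Update $j$ is \emph{good} if
\[
|s_j-s_{j-1}-k\xs|\le w\quad\text{and}\quad|d_j-s_j-k\ts|\le w .
\]
Let $N_{\rm b}$ be the number of updates that are not good.

In what follows $k$ is large, and $T$ is then taken large depending on the code. In particular, $T\ge k^2$ and $\Exp e_T\le(P+1/k)T$. Error terms may depend on $P$, $\eta$ and $\delta$, but not on the code or on $T$.

\begin{proposition}\label{prop:reduction}
There is a constant $c=c(P,\eta)>0$ such that, for every code with $\overline P\le P$, with or without feedback, and every admissible partition,
\begin{equation}\label{eq:reduction}
\frac{\Exp\cA}{T}\ \ge\ ka-\cO(\sqrt k)+\frac{\nu k}{T}\,\Exp R^{+}+\frac{ck^2}{T}\,\Exp N_{\rm b}.
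\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:reduction}. The inequality says that a nearly optimal code is nearly periodic, and that it pays for all of its surplus. We show next that a code without feedback needs a surplus for almost every update.

\begin{proposition}\label{prop:surplus}
Let $0<\delta<\min(1,S)$, and let $\eta$ be small enough in terms of $P$ and $\delta$. Every code without feedback that has $\overline P\le P$ and $\overline A\le ka+(b+1)\sqrt{k\ln k}$ has an admissible partition with
\[
\frac kT\,\Exp R\ \ge\ \Bigl(\frac1{\xs+\eta}-2\eta(P+1)-o(1)\Bigr)\sqrt{(1-\delta)^3(\ts-10\eta)V(S-\delta)\,k\ln k}.
\]
\end{proposition}
The proof is in Appendix~\ref{app:surplus}. The difficulty is that consecutive updates might share their redundancy. We exclude this by splitting the information around each sampling time into a part about older samples and a part about newer ones.

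\begin{proof}[Proof of Proposition~\ref{prop:main}]
The upper bounds follow from Proposition~\ref{prop:upper}. The lower bound with feedback is \eqref{eq:reduction} with its last two terms dropped. Without feedback, it suffices to consider codes satisfying the hypothesis of Proposition~\ref{prop:surplus}. Insert that proposition into \eqref{eq:reduction}, and let $T\to\infty$, $k\to\infty$, $\eta\downarrow0$ and $\delta\downarrow0$, in this order. The coefficient of $\sqrt{k\ln k}$ becomes $(\nu/\xs)\sqrt{\ts V(S)}$, which equals $b$ by \eqref{eq:nu}.
\end{proof}

\subsection{Consequences for FTT policies}
Repeating a capacity-achieving block code of power $S$ with duty cycle $P/S$ gives $\overline A=ka+o(k)$. By Proposition~\ref{prop:main}, this FTT policy is first-order optimal among all causal codes. The next proposition shows what such policies lose at second order.

\begin{proposition}\label{prop:ftt}
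Suppose that every packet is sent with the same block code, whose codewords have equal energy and which is decoded only at its end. Suppose that packets are generated periodically, or by an age threshold with free error detection and acknowledgements as in \cite{svm}. If $\overline P\le P$, then
\[
\overline A\ \ge\ ka+\Bigl(\frac{1+S}{1+S_0}\,b-o(1)\Bigr)\sqrt{k\ln k}.
\]
\end{proposition}
\begin{proof}
We may assume $\overline A\le ka+\cO(\sqrt{k\ln k})$. Let the code have length $n$, power $p$ and error probability $\epsilon$. Let $x\ge n\max(1,p/P)$ be the mean time between transmissions. Deliveries form a renewal process with mean spacing $x/(1-\epsilon)$, so
\begin{equation}\label{eq:ftt}
\overline A+\frac12\ \ge\ n+\frac{x}{2(1-\epsilon)}\ \ge\ n+\frac x2+\frac{\epsilon x}2\ \ge\ a\,nC(p)+\frac{\epsilon x}{2}.
\end{equation}
The last step is the inequality $\Gamma\ge0$ at the pair $(n,x)/(nC(p))$, combined with \eqref{eq:mult}.

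The information density $\imath$ relative to $\mathcal N(0,1+p)^n$ has mean $nC(p)$ and variance $nV(p)\le n/2$. The standard converse \cite{verduhan,ppv} gives $1-\epsilon\le\Prob(\imath>k-2\ln k)+k^{-2}$. By \eqref{eq:ftt}, $1-\epsilon=\Omega(n/k)$, so Chebyshev's inequality gives $nC(p)\ge k-\cO(\sqrt k)$. Hence $x\ge2nC(p)/P=\Omega(k)$.

Now \eqref{eq:ftt} yields $\epsilon=\cO(\sqrt{(\ln k)/k})$ and $nC(p)=k+o(k)$, and Proposition~\ref{prop:unique} forces $p\to S$. The same converse and the Berry--Esseen theorem then give $nC(p)\ge k+(1-o(1))\sqrt{k\ts V(S)\ln k}$. Substituting this in \eqref{eq:ftt} proves the claim.
\end{proof}

Proposition~\ref{prop:serial} also applies directly to the packet model of \cite{svm}, taken in continuous time. In that model a transmission is not preempted and lasts a chosen time $\tau\in[\tau_{min},\tau_{max}]$, where $\tau_{min}>0$. It fails independently with probability $\epsilon<1$, and its outcome is acknowledged.

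\begin{proposition}\label{prop:packet}
In this model, let the energy $E(\tau)\ge0$ of a transmission be any function that is convex in $\ln\tau$. At average power at most $P>0$, let $A_{\rm joint}$ be the infimum of the AAoI over all policies that choose both generation times and durations. Let $A_{\rm FTT}$ be the infimum over time-shared FTT policies with age-threshold generation. Then $A_{\rm joint}\le A_{\rm FTT}\le A_{\rm joint}/(1-\epsilon)$.
\end{proposition}
\begin{proof}
Consider finite mixtures of pairs $x\ge\tau$ for which the mean of $E(\tau)/x$ is at most $P$. Let $a_1(P)$ be the infimum of the mean of $\tau+x/2$ over them. This function is convex and nonincreasing. Hence there is a $\beta\ge0$ such that $\tau+x/2+\beta E(\tau)/x\ge\gamma:=a_1(P)+\beta P$ for all pairs. Proposition~\ref{prop:serial} with $f=\beta E$ gives $\Phi\ge0$. Counting every transmission as successful can only lower the age, so \eqref{eq:serial} gives $A_{\rm joint}\ge a_1(P)$.

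Given a pair, use the duration $\tau$ and the threshold $\tau+(x-\tau)/(1-\epsilon)$. The time between deliveries has mean $x/(1-\epsilon)$ and variance $\epsilon\tau^2/(1-\epsilon)^2$. The average power is therefore $E(\tau)/x$, and the AAoI is
\[
\tau+\frac{x}{2(1-\epsilon)}+\frac{\epsilon\tau^2}{2(1-\epsilon)x}\ \le\ \frac{\tau+x/2}{1-\epsilon}.\qedhere
\]
\end{proof}

\begin{remark}
By \eqref{eq:E}, the hypothesis holds for the Shannon-formula energy model of \cite{svm}. Control over generation times is essential to the proof, because part 3 of Proposition~\ref{prop:serial} creates idle time. We make no claim about exogenous packet generation.
\end{remark}

\subsection{Numerical Results}
Table~\ref{tab} evaluates the constants in Proposition~\ref{prop:main}. The column $3/\ln(1+P)$ is the first-order coefficient of an FTT policy that never idles. The last column is the factor in Proposition~\ref{prop:ftt}.

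\begin{table}[!htb]
\centering
\caption{Asymptotic constants for the AWGN channel.}\label{tab}
\begin{tabular}{rccccccc}
\toprule
$P$ (dB)&$S$&duty cycle&$a(P)$&$3/\ln(1+P)$&$S_0$&$b(P)$&$(1+S)/(1+S_0)$\\
\midrule
$-10$&0.696&0.144&16.96&31.48&0&11.11&1.70\\
$0$&2.591&0.386&3.591&4.328&0&0.849&3.59\\
$10$&11.47&0.872&1.247&1.251&0&0.0627&12.47\\
$20$&100&1&0.650&0.650&23.66&0.0739&4.10\\
\bottomrule
\end{tabular}
\end{table}

\section{Age-Power Tradeoff for Block-Fading and Other Memoryless Channels}\label{sec:general}
Now consider a memoryless channel in which the input $\xi$ costs energy $c(\xi)\ge0$. Let $C(p)=\sup\{I(X;Y):\Exp c(X)\le p\}$ for $p>0$, and let $C(0)=C(0+)$. We assume the following.
\begin{itemize}
\item[(A1)] Some input has zero cost, $0<C(p)<\infty$ for $p>0$, and $C(p)/p\to0$ as $p\to\infty$.
\item[(A2)] For each $S>0$ there is an affine function $l_S\ge C$ with $l_S(S)=C(S)$ and the following property. For each $\delta>0$ there are an output law $Q$ and a $v<\infty$ such that, under every input $\xi$, the variable $\ln(dP_{Y|X=\xi}/dQ)(Y)$ has mean at most $l_S(c(\xi))+\delta$ and variance at most $v(1+c(\xi))$.
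\end{itemize}
For channels with finite alphabets, (A2) follows from the Kuhn--Tucker conditions for the capacity-cost function.

Let $E(\tau)=\inf\{\tau p:\tau C(p)\ge1\}$. The schedule that alternates $(\tau,x)$ and $(\tau',x')$, with $x\ge\tau$, $x'\ge\tau'$ and finite energies, has normalized power and age
\begin{equation}\label{eq:pair}
\frac{E(\tau)+E(\tau')}{x+x'}\qquad\text{and}\qquad\frac{\frac12(x^2+x'^2)+x\tau'+x'\tau}{x+x'} .
\end{equation}
Let $a_2(P)$ be the infimum of the mean age over finite mixtures of such schedules with mean power at most $P$. Define $a_1(P)$ in the same way using only FTT schedules, for which $(\tau,x)=(\tau',x')$.

\begin{proposition}\label{prop:general}
Under (A1) and (A2), for every $P>0$,
\[
\lim_{k\to\infty}\frac{A^*(k,P)}k=\lim_{k\to\infty}\frac{A^*_{\rm fb}(k,P)}k=a_2(P).
\]
If $E$ is convex in $\ln\tau$, then $a_2=a_1$.
\end{proposition}
The proof is in Appendix~\ref{app:general}.

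For the Rayleigh block-fading channel of \cite{svm}, we take a slot to be one coherence block of $T_c$ complex symbols. The input $\xi\in\mathbb C^{T_c}$ costs $\|\xi\|^2/T_c$. The output is $(H,H\xi+Z)$, where $H$ and $Z$ are independent standard complex Gaussians. Thus $C(p)=T_c\,\Exp\ln(1+p|H|^2)$.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item The Rayleigh block-fading channel satisfies (A1) and (A2), and $a_2=a_1$. Measured in symbols, its first-order tradeoff does not depend on the fixed coherence time $T_c$.
\item There is a discrete channel satisfying (A1) and (A2) for which $a_2(1/4)\le\frac{22}{23}\,a_1(1/4)$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Condition (A1) is clear. For (A2), all reference laws give $H$ its true distribution. Under $Q_S$, let the received vector $y$ be $\mathcal{CN}(0,(1+S|H|^2)I)$ given $H$. The mean information density relative to $Q_S$ is $C(S)+C'(S)(c(\xi)-S)$. Under $Q'$, let $y$ have density proportional to $(1+\|y\|^2)^{-T_c-1}$.

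Take $Q=e^{-\delta}Q_S+(1-e^{-\delta})Q'$, which raises the mean by at most $\delta$. The information density $\imath$ is now at most a constant plus $(T_c+1)\ln(1+\|y\|^2)$. Like every information density, it satisfies $\Prob(\imath<-z)\le e^{-z}$. Hence $\Exp\imath^2\le v(1+c(\xi))$ for some $v$.

The factor $T_c$ only rescales time, so take $T_c=1$. At $\tau=1/C(p)$ we have $-\tau E'(\tau)=\chi(p):=1/C'(p)-p/C(p)$. Thus $E$ is convex in $\ln\tau$ if $\chi$ is nondecreasing. Put $z=1/p$. Integration by parts gives $C=\Exp(z+|H|^2)^{-1}$, and hence $C'(p)=z(1-zC)$. With $q=1/C-z$ we obtain
\[
\chi=(1-q)\Bigl(\frac1q+\frac1z\Bigr).
\]
Since $1/(z+1)<C<1/z$, we have $0<q<1$. Also $dq/dz=C^{-2}\,\Exp(z+|H|^2)^{-2}-1\ge0$. So $\chi$ decreases in $z$, and therefore increases in $p$.

2) Let the output consist of three bits. Eight inputs of cost $1$ set all three bits. Two inputs of cost $0$ set the first bit and leave the others uniformly random. Measuring information in bits, $C(p)=1+2\min(p,1)$. Hence $E(\tau)=(1-\tau)^+/2$ for $\tau\ge1/3$, and shorter durations are impossible. By \eqref{eq:pair}, alternating $\tau=x=1$ with $\tau'=x'=1/3$ gives power $1/4$ and age $11/12$.

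For an FTT schedule we claim that $\tau+x/2+\frac32E(\tau)/x\ge\frac43$. This is clear for $\tau\ge1$. On $[1/3,\min(x,1)]$ the left side is affine in $\tau$. It equals $\frac13+\frac x2+\frac1{2x}\ge\frac43$ at $\tau=1/3$, and $\frac{3x}2+\frac3{4x}-\frac34>\frac43$ at $\tau=x\le1$. This proves the claim. Every mixture with power at most $1/4$ therefore has age at least $\frac43-\frac38=\frac{23}{24}$.
\end{proof}

\section{Conclusions and Future Work}
For samples generated at will and growing packet length, we obtained the age-power tradeoff of the AWGN channel over all causal codes. A fixed block-length with the right duty cycle is optimal to first order, even against codes with feedback. Without feedback, the cost of reliability is $(b(P)+o(1))\sqrt{k\ln k}$, and it is attained with two power levels and two decoding attempts. On the memoryless channels of Section~\ref{sec:general}, schedules of period two and time-sharing give the first-order limit.

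Three questions remain open. With feedback, we locate the second term only between $-\cO(\sqrt k)$ and $\cO(\ln k)$. For block fading we have only the first term, so the effect of the coherence time observed in \cite{svm} lies in terms that we have not determined. Finally, our error terms are not sharp enough to give useful numerical bounds for packets of a few bytes.

\appendices

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
Relative to the reference law $\mathcal N(0,1+p)$, the information density of a slot with input $X$ and noise $Z$ is
\begin{equation}\label{eq:dens}
C(p)+\frac{X^2-p}{2(1+p)}+\frac{XZ}{1+p}+\frac{p(1-Z^2)}{2(1+p)} .
\end{equation}
If $X^2=p$, it has mean $C(p)$ and variance $V(p)$. By rotation invariance, the law of its sum over a block with a given input depends on that input only through its energy. Both codes use the threshold $\theta=k+2\ln k$.

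\noindent\textbf{Without feedback:}
Fix a tail power $S'\in(0,P)$. Put
\[
\Delta=\sqrt{k\ts V(S)\ln k},\qquad h=\sqrt k\,(\ln k)^{1/4},\qquad n_2=\lceil\Delta/C(S')\rceil .
\]
The tail has length $n_2$. The head length $n_1$, the head power $S_1$ and the period $x$ are chosen as follows.

\textit{Case 1: $P<P_c$.} Take $S_1=S$, $n_1=\lceil(k+h)\ts\rceil$ and $x=\lceil(n_1S+n_2S')/P\rceil$. Since $S>P$, we have $x\ge n_1+n_2$ for large $k$.

\textit{Case 2: $P\ge P_c$.} Take $x=n_1+n_2$ and $S_1=P+n_2(P-S')/n_1$, where $n_1$ is the least positive integer for which $n_1C(S_1)\ge k+h$. Taylor expansion gives $n_1=\ts\bigl(k-n_2(P-S')C'(P)\bigr)+\cO(h)$.

In both cases $n_1S_1+n_2S'\le Px$, and the definitions of $\beta$ and $\mu$ give
\begin{equation}\label{eq:cost}
n_1+\frac x2=ka+\frac{\beta S'+\mu}{\xs}\,n_2+o(\Delta).
\end{equation}

Draw $e^k$ codewords independently. The head is $\mathcal N(0,S_1I)$ conditioned on having energy in $[n_1S_1-1,n_1S_1]$. The tail is drawn independently in the same way, with $n_2$ and $S'$. Each conditioning event has probability $\Omega(k^{-1/2})$.

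Let $\imath_1$ be the information density of the head relative to $\mathcal N(0,1+S_1)$. Let $\imath_2$ be $\imath_1$ plus that of the tail relative to $\mathcal N(0,1+S')$. After the head, the receiver outputs the first codeword with $\imath_1\ge\theta$. If there is none, it outputs the first codeword with $\imath_2\ge\theta$ after the tail, provided that one exists.

For a wrong codeword, $\Exp e^{\imath_1}$ and $\Exp e^{\imath_2}$ would equal $1$ without the conditioning, so they are $\cO(k)$. The probability that some wrong codeword passes a test is thus $\cO(ke^{k-\theta})=\cO(1/k)$.

For the transmitted codeword, $\imath_1$ has mean at least $k+h-\cO(1)$ and variance $\cO(k)$, so $\Prob(\imath_1<\theta)=o(1)$. The mean of $\imath_2$ is at least $k+h+\Delta-\cO(1)$, and its standard deviation is $\sqrt{k\ts V(S)}+\cO(\sqrt{\ln k})$. For large $k$ this mean exceeds $\theta$ by at least $\sqrt{\ln k}$ standard deviations. The Berry--Esseen theorem, applied given the codeword, yields
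\[
\Prob(\imath_2<\theta)\le\mathbb Q(\sqrt{\ln k})+\cO(k^{-1/2})=\cO(k^{-1/2}).
\]

By Markov's inequality, there is a fixed codebook that fails to deliver after the head with probability $q_1=o(1)$, and loses the packet with probability $q=\cO(k^{-1/2})$. Different periods are independent. While the latest sample is undelivered, the age exceeds the time since that sample by at most $x/(1-q)$ on average. Hence
\[
\overline A\le\frac x2+\frac{n_1+q_1n_2+qx}{1-q}=n_1+\frac x2+o(\Delta).
\]
As $S'\to S_0$, we have $(\beta S'+\mu)/C(S')\to\nu$. The first claim follows from \eqref{eq:cost} and \eqref{eq:nu}.

\noindent\textbf{With feedback:}
We use the stop-feedback code of \cite{ppvfb}. For each packet, $\Theta$ supplies a fresh codebook of infinite codewords with independent $\mathcal N(0,S)$ entries. The receiver decodes at the first time $\zeta$ at which the information density of some codeword reaches $\theta$. Let $\zeta_0\ge\zeta$ be that time for the transmitted codeword. It is the first passage time of a random walk with drift $C(S)$ and finite variance, so $\Exp\zeta_0=\theta\ts+\cO(1)$ and $\operatorname{Var}\zeta_0=\cO(k)$ \cite{gut}.

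For a wrong codeword, the exponential of the information density is a martingale of mean one. The probability that any wrong codeword ever reaches $\theta$ is therefore at most $e^{k-\theta}=k^{-2}$. Outside this event the output is correct and $\zeta=\zeta_0$. Thus $\Exp(\zeta_0-\zeta)^2\le2k^{-2}(\Exp\zeta_0)^2+2\operatorname{Var}\zeta_0=\cO(k)$, and $\Exp(\zeta_0-\zeta)=\cO(1)$ by the Cauchy--Schwarz inequality.

After each packet the transmitter idles for $\lceil(S/P-1)\Exp\zeta_0\rceil$ slots. The spacing $x$ between samples then has mean $k\xs+\cO(\ln k)$ and variance $\cO(k)$. Wald's identity gives $\overline P=S\,\Exp\zeta/\Exp x\le P$. With loss probability $q\le k^{-2}$, the renewal reward theorem gives
\[
\overline A\le\Exp\zeta+\frac{\Exp x^2}{2\,\Exp x}+\frac{q\,\Exp x}{1-q}=ka+\cO(\ln k).
\]

\section{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}

\noindent\textit{Step 1: A counting inequality.}
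A \emph{description} $\omega$ starting at $r$ is a finite sequence of consecutive cells beginning at $r$. Each cell carries an index $i$ and is either flagged or not. Let $L(\omega)$ be the sum of the corresponding $L_i(I)$, let $m(\omega)$ be the number of flags, and let $\pi(\omega)$ be the exponential of minus the total penalty. By \eqref{eq:L},
\begin{equation}\label{eq:kraft}
\sum_\omega\pi(\omega)=\sum_{h\ge1}(2k^2)^{-h}\le k^{-2}.
\end{equation}

Let $\cD_\omega$ be the event that distinct samples with timestamps at least $r$ are delivered at the right endpoints of the flagged cells. Consider the modified system in which the outputs in the cells of $\omega$ are drawn from their reference laws, whatever the inputs. Its likelihood ratio relative to the true system is $e^{-L(\omega)}/\pi(\omega)$. In the modified system the receiver's observations up to the end of $\omega$ are independent of $(W_s)_{s\ge r}$, so $\cD_\omega$ has probability at most $e^{-m(\omega)k}$. Hence
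\[
\Xi_r=\sum_\omega\mathbf 1_{\cD_\omega}\,e^{m(\omega)k-L(\omega)}\qquad\text{satisfies}\qquad\Exp\,\Xi_r\le k^{-2}.
\]
Since $y\le e^y$, we have $m(\omega)k\le L(\omega)+\Xi_r$ on $\cD_\omega$, simultaneously for all $\omega$.

Give the cell $I=(r,t]\in\cP$ the \emph{credit} $(\ell(I)-|I|C(p_I))^++\Xi_r+1$, and let $G$ be the total credit. Define step functions $p$ and $g$ on $(0,T]$. On the cell $I$, $p$ equals $p_I$, and $g$ equals the credit divided by $|I|$. Apply the last inequality to the cells of $\cP$ in $(s_i,d_j]$, flagged at $d_i,\dots,d_j$. This gives
\begin{equation}\label{eq:feasible}
\int_{s_i}^{d_j}\bigl(C(p)+g\bigr)\ \ge\ (j-i+1)k\qquad\text{for }1\le i\le j\le N.
\end{equation}
The definition of the credit also gives
\begin{equation}\label{eq:RG}
R\le\int_0^TC(p)-Nk+G .
\end{equation}

\noindent\textit{Step 2: The expected credit.}
Consider the martingales $M^{(1)}_t=\sum_{n\le t}X_nZ_n$ and $M^{(2)}_t=\sum_{n\le t}(1-Z_n^2)$. Their second moments at time $T$ are $\cO(T)$. Write $M(I)$ for the increment of $M$ over $I$. The reference power used in $\ell(I)$ lies in $[p_I,p_I+1/k]$. By \eqref{eq:dens} and the bound $\ln(1+y)\le\ln k+y/k$,
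\[
\ell(I)-|I|C(p_I)\le|M^{(1)}(I)|+|M^{(2)}(I)|+\cO\Bigl(\ln k+\frac{|I|+e(I)}{k}\Bigr).
\]

The endpoints of $\cP$ need not be stopping times, so we use a jump-counting argument of the kind underlying L\'epingle's inequality \cite{lepingle}. Let $M$ be a square-integrable martingale with $M_0=0$. Mark, successively, each first time at which $M$ has moved by at least $y/2$ since the previous mark. By orthogonality of increments, the expected number of marks up to $T$ is at most $4\Exp M_T^2/y^2$. Every cell with $|M(I)|\ge y$ contains a mark. Integrating over $y>\sqrt k$ gives
\begin{equation}\label{eq:jumps}
\Exp\sum_{I\in\cP}|M(I)|\le\sqrt k\,\Exp|\cP|+\frac{4\,\Exp M_T^2}{\sqrt k}.
\end{equation}
Therefore $\Exp G=\cO(\sqrt k\,\Exp N+T/\sqrt k)$. By \eqref{eq:feasible}, $Nk\le e_T/2+G$. Combining the two bounds,
\begin{equation}\label{eq:EG}
\Exp N=\cO(T/k),\qquad\Exp G=\cO(T/\sqrt k).
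\end{equation}

\noindent\textit{Step 3: A serial schedule.}
We serve the updates in order at rate $C(p)+g$, as is done for a bit pipe in \cite[App.~B]{li}. The function $F(t)=\int_0^t(C(p)+g)$ is continuous and strictly increasing. Put $y_j=\max_{1\le i\le j}[F(s_i)+(j-i)k]$. Then $y_j\ge F(s_j)$ and $y_{j+1}\ge y_j+k$, while $y_j+k\le F(d_j)$ by \eqref{eq:feasible}. The intervals $J_j=F^{-1}([y_j,y_j+k])\subset[s_j,d_j]$ thus form a serial schedule. Its age is at no time larger than that of the code.

In Steps 4 and 5 we divide time, energy and information by $k$, and areas by $k^2$.

\noindent\textit{Step 4: Energy accounting.}
Let $B=2\gamma^2+2$, and let $f_B=\min(f,B)$ with $f_B(0)=B$. Let $\Phi_B$ be $\Phi$ with $f_B$ in place of $f$. Writing $y=x+\tau'$, we have $(\gamma-\tau)^2+(\gamma-\tau')^2\le2\gamma^2+y^2$, and so
\[
\Phi_B(\tau,x,\tau')\ge\tfrac14y^2-\gamma y+\tfrac12f_B(\tau)+\tfrac12f_B(\tau').
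\]
Hence $\Phi_B\ge1$ wherever it differs from $\Phi$, and $\Phi_B\to\infty$ as $y\to\infty$. It is also continuous on $\{x\ge\tau\ge0,\ \tau'\ge0\}$. By Proposition~\ref{prop:unique}, $\Phi_B$ is nonnegative, and bounded away from zero outside each neighbourhood of $(\ts,\xs,\ts)$.

Let $g_j=\int_{J_j}g\in[0,1]$, so that $\int_{J_j}C(p)=1-g_j$. By Jensen's inequality,
\[
\int_{J_j}p\ \ge\ \tau_j\bigl(e^{2(1-g_j)/\tau_j}-1\bigr).
\]
Choose $\tau_B>0$ with $\beta E(\tau_B)\ge B$. The right side is nonincreasing in $\tau_j$. For $\tau_j\ge\tau_B$ it is Lipschitz in $g_j$ with constant $2e^{2/\tau_B}$. With $c_1=2\beta e^{2/\tau_B}$, it follows that
\[
\int_{J_j}(\beta p+\mu)\ge f_B(\tau_j)-c_1g_j .
\]
Outside the intervals $J_j$ we use \eqref{eq:nu}, noting that the integral of $C(p)$ there is at least $(\int_0^TC(p)-N)^+$. Adding \eqref{eq:serial} for $f_B$ and using $\gamma-\mu=a+\beta P$, we get
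\begin{multline}\label{eq:path}
\cA+\beta(e_T-PT)-aT\ \ge\ \Bigl[\cA-\cA_{\rm s}+\sum_{j=1}^{N-1}\Phi_B(\tau_j,x_j,\tau_{j+1})\Bigr]\\
+\nu\Bigl(\int_0^TC(p)-N\Bigr)^+-c_1G-\gamma^2 .
\end{multline}

\noindent\textit{Step 5: Updates that are not good.}
Let $d_j'=\sigma_j+\tau_j$. Let $D_j\ge0$ be the area between the age curves of the code and of the serial schedule over $[d'_j,d'_{j+1}]$. Call $j\in\{2,\dots,N-1\}$ \emph{tight} if $D_j<\eta\xs/6$ and both $(\tau_{j-1},x_{j-1},\tau_j)$ and $(\tau_j,x_j,\tau_{j+1})$ are within $\eta/3$ of $(\ts,\xs,\ts)$ in each coordinate. By Step 4, the number of indices that are not tight is at most $2$ plus a constant times the bracket in \eqref{eq:path}.

Let $j$ be tight. Then $x_{j-1}$ and $d'_{j+1}-d'_j$ are both at least $\xs/2$. On $[d'_j,d'_{j+1})$ the code's timestamp is at most $s_j$, and before $d_j$ it is at most $\sigma_{j-1}$. Thus
\[
D_j\ge\tfrac12\xs(\sigma_j-s_j),\qquad D_j\ge\tfrac12\xs\min\bigl(d_j-d'_j,\tfrac12\xs\bigr).
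\]
So $\sigma_j-s_j$ and $d_j-d'_j$ are both less than $\eta/3$. Consequently, update $j$ is good whenever $j-1$ and $j$ are tight. The bracket in \eqref{eq:path} is therefore at least $c(N_{\rm b}-4)$ for some $c>0$.

Finally, undo the scaling in \eqref{eq:path} and take expectations. Together with \eqref{eq:RG}, \eqref{eq:EG} and $\Exp e_T\le(P+1/k)T$, this gives \eqref{eq:reduction}.

\section{Proof of Proposition~\ref{prop:surplus}}\label{app:surplus}
By \eqref{eq:reduction} and the hypothesis on $\overline A$,
\begin{equation}\label{eq:fewbad}
\Exp N_{\rm b}=\cO\bigl(Tk^{-3/2}\sqrt{\ln k}\bigr).
\end{equation}
Since there is no feedback, the inputs are functions of $\Theta$ and the samples alone.

\noindent\textit{Step 1: Separating older from newer samples.}
A \emph{cut} is a pair $\kappa=(r,t)$ of integers with $r\ge0$ and $t=r+8w\le T$, or one of the two trivial pairs $(0,0)$ and $(T,T)$. Let $q_\kappa$ be the conditional density of $Y_{(r,t]}$ given $(\Theta,W_{<r})$. With $\varphi$ the standard Gaussian density, put
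\[
\Lambda(\kappa)=\ln\frac{\varphi(Y_{(r,t]}-X_{(r,t]})}{q_\kappa(Y_{(r,t]})},
\]
and put $\Lambda=0$ for the trivial cuts. This measures the information in $(r,t]$ about samples with timestamps at least $r$. It depends on the noise only through $Z_{(r,t]}$.

Let $\kappa=(r,t)$ and $\kappa'=(r',t')$ be cuts with $t\le r'$, and let $\omega$ be a description covering $(t,t']$. Fix $m$ times in $(t,t']$. Let $\cD$ be the event that distinct samples with timestamps in $[r,r')$ are delivered at these times. We claim that
\begin{equation}\label{eq:cut}
\Exp\bigl[\mathbf 1_{\cD}\exp\bigl(mk-\Lambda(\kappa)-L(\omega)+\Lambda(\kappa')\bigr)\bigr]\le\pi(\omega).
\end{equation}
The event $\cD$ is determined by $(\Theta,W_{<r'},Y^{t'})$. Given $(\Theta,W_{<r'},Y^r)$, the true density of $Y_{(r,t']}$ is
\[
\varphi(Y_{(r,r']}-X_{(r,r']})\,q_{\kappa'}(Y_{(r',t']}).
\]
Replace it by $q_\kappa(Y_{(r,t]})$ times the reference densities of $\omega$ on $(t,t']$. The ratio of the new density to the true one is $e^{-\Lambda(\kappa)-L(\omega)+\Lambda(\kappa')}/\pi(\omega)$. Under the new law, $(\Theta,Y^{t'})$ is independent of $(W_s)_{r\le s<r'}$, so $\cD$ has probability at most $e^{-mk}$. This proves \eqref{eq:cut}.

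Let $\Xi(\kappa)$ be the sum of the variables in \eqref{eq:cut} over all $\kappa'$ and $\omega$, with the $m$ times given by the flags of $\omega$. At most two cuts end at a given $t'$, so $\Exp\,\Xi(\kappa)\le2k^{-2}$ by \eqref{eq:kraft}.

\noindent\textit{Step 2: Splitting the surplus.}
Let $n=\lfloor k\ts\rfloor-10w$. Call $j\ge2$ \emph{regular} if updates $j-1$ and $j$ are good. For regular $j$, let $r_j$ be the multiple of $w$ with $2w\le s_j-r_j<3w$, and let $\kappa_j=(r_j,t_j)$ with $t_j=r_j+8w$. Since $\ts\le\xs$, the definition of a good update gives
\[
s_{j-1}<r_j\le s_j<t_j,\qquad d_{j-1}\le s_j+2w<t_j,\qquad t_j+n<d_j .
\]
It also gives $t_j+n\le r_{j'}$ for every later regular $j'$. In particular, updates $1,\dots,j-1$ are exactly those with timestamp below $r_j$, and exactly those delivered by $t_j$.

Let $\cP$ be generated by all $s_j$ and $d_j$, together with $t_j$ and $t_j+n$ for regular $j$. This partition is admissible. List the cuts $\kappa_j$ in order, preceded by $(0,0)$ and followed by $(T,T)$. For consecutive cuts $\kappa,\kappa'$ in this list, with $m$ updates delivered in $(t,t']$, put
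\[
R(\kappa,\kappa')=\Lambda(\kappa)-\Lambda(\kappa')+\sum_{I\in\cP,\ I\subset(t,t']}\ell(I)-mk .
\]
These $m$ updates have timestamps in $[r,r')$, so $R(\kappa,\kappa')\ge-\Xi(\kappa)$. The terms $\Lambda$ telescope, so the numbers $R(\kappa,\kappa')$ add up to $R$. Their negative parts have total expectation $\cO(T/k^2)$. It remains to show that many of them are large.

\noindent\textit{Step 3: One period needs its own surplus.}
Consider deterministic cuts $\kappa=(r,t)$ and $\kappa'=(r',t')$, both nontrivial, such that $r$ and $r'$ are multiples of $w$ and $|r'-r-k\xs|\le2w$. There are $\cO(T/k)$ such pairs. Call $I^\circ=(t,t+n]$ the \emph{core}, and note that $t+n\le r'$. Define
\[
\rho=\Lambda(\kappa)-\Lambda(\kappa')+\ell(I^\circ)+\min\sum_I\ell(I)-k,
\]
where the minimum is over partitions of $(t+n,t']$ into cells. Define also the event
\[
\mathcal F=\{p_{I^\circ}\ge S-\delta\}\cap\{r+w\le U(t)+k\xs\le r+4w\}.
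\]

We first show that $\rho$ is rarely negative on $\mathcal F$. Write $U(t)=s_{j-1}$, where $1\le j\le N+1$. Suppose that $\mathcal F$ holds and that update $j$ exists and is good. Then
\[
r\le s_j\le r+5w<r',\qquad t<d_j\le r+k\xs+6w\le t'.
\]
So the event $\cD$ of Step 1 holds with $m=1$, for one of $\cO(k)$ delivery times. If also $\rho<0$, the exponential in \eqref{eq:cut} exceeds $1$ for some $\omega$. By \eqref{eq:cut} and \eqref{eq:kraft}, this case has probability $\cO(1/k)$.

In the remaining case, either $j=N+1$ or update $j$ is not good. On a given sample path, each such $j$ arises from at most $20$ pairs, because $s_{j-1}$ leaves at most four choices of $r$, and each $r$ leaves at most five choices of $r'$. Summing over pairs and using \eqref{eq:fewbad},
\begin{equation}\label{eq:neg}
\sum\Prob(\mathcal F,\ \rho<0)\le20(\Exp N_{\rm b}+1)+\cO(T/k^2)=\cO\bigl(Tk^{-3/2}\sqrt{\ln k}\bigr).
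\end{equation}

Now condition on $\Theta$, all the samples, and all the noise outside the core. This fixes the inputs, the event $\mathcal F$, and every term of $\rho$ except $\ell(I^\circ)$. By \eqref{eq:dens} and rotation invariance, $\rho$ is then distributed as a constant plus $n$ independent copies of a centred quadratic polynomial in a standard Gaussian variable. On $\mathcal F$, its conditional variance $\sigma^2$ satisfies
\[
\sigma^2\ge\sigma_0^2:=n\bigl(V(S-\delta)-1/k\bigr).
\]
The $L^3$ and $L^2$ norms are equivalent on the finite-dimensional space of these polynomials. The Berry--Esseen error is therefore $\cO(k^{-1/2})$, uniformly in the inputs.

Put $z=\sqrt{(1-\delta)\ln k}$ and $\Delta=(1-\delta)z\sigma_0$. If the conditional mean of $\rho$ is less than $z\sigma$, then $\rho<0$ has conditional probability at least
\[
\mathbb Q(z)-\cO(k^{-1/2})\ge k^{-1/2+\delta/4}.
\]
Otherwise, by Chebyshev's inequality, $\rho<\Delta$ has conditional probability at most $(\delta z)^{-2}$. Hence
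\[
\Prob(\mathcal F,\ \rho<\Delta)\le k^{1/2-\delta/4}\,\Prob(\mathcal F,\ \rho<0)+(\delta z)^{-2}.
\]
Summing over pairs and using \eqref{eq:neg}, we obtain
\begin{equation}\label{eq:small}
\sum\Prob(\mathcal F,\ \rho<\Delta)=o(T/k).
\end{equation}

\noindent\textit{Step 4: Counting the periods.}
Put $s_{N+1}=T$. The age at a time $y\in[s_{j-1},s_j)$ is at least $y-s_{j-1}$, so $\sum_{j=1}^{N+1}(s_j-s_{j-1})^2\le2\cA$. By the Cauchy--Schwarz inequality, the gaps that do not belong to good updates have expected total length at most $\sqrt{2\,\Exp\cA\;\Exp(N_{\rm b}+1)}=o(T)$. Every other gap is at most $k\xs+w$. Call $j$ \emph{central} if both $j$ and $j+1$ are regular. At most $2N_{\rm b}+2$ good updates are not central, so the expected number of central indices is at least
\[
\Bigl(\frac1{\xs+\eta}-o(1)\Bigr)\frac Tk .
\]

For central $j$, the pair $(\kappa_j,\kappa_{j+1})$ is one of the pairs of Step 3, and its core is a cell of $\cP$. Hence $R(\kappa_j,\kappa_{j+1})\ge\rho$. The second condition in $\mathcal F$ holds because $U(t_j)=s_{j-1}$.

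For the first condition, suppose that $(s_j,d_j]$ has energy at most $k/\eta$ and credit at most $\eta k$. This interval consists of the core and at most $12w$ other slots. By \eqref{eq:feasible} and the concavity of $C$,
\[
k\le nC(p_{I^\circ})+12w\,C\Bigl(\frac{k}{12w\eta}\Bigr)+\eta k .
\]
For small $\eta$, the last two terms total at most an absolute constant times $k\eta\ln(1/\eta)$. Since $n\le k/C(S)$, we get $p_{I^\circ}\ge S-\delta$ once $\eta$ is small enough.

No time lies in more than two of the intervals $(s_j,d_j]$ with $j$ central. The energy or credit bound therefore fails for at most $2\eta e_T/k+2G/(\eta k)$ central indices. By \eqref{eq:EG}, this number has mean at most $(2\eta(P+1)+o(1))T/k$.

Together with \eqref{eq:small}, this shows that the expected number of central $j$ with $R(\kappa_j,\kappa_{j+1})\ge\Delta$ is at least
\[
\Bigl(\frac1{\xs+\eta}-2\eta(P+1)-o(1)\Bigr)\frac Tk .
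\]
Finally, $\Delta^2=(1+o(1))(1-\delta)^3(\ts-10\eta)V(S-\delta)\,k\ln k$. The proposition now follows from Step 2.

\section{Proof of Proposition~\ref{prop:general}}\label{app:general}
The function $a_2$ is finite, convex and nonincreasing on $(0,\infty)$, and hence continuous. Suppose that $E$ is convex in $\ln\tau$. The proof of part 3 of Proposition~\ref{prop:serial} then shows that the FTT schedule $(\bar\tau,\bar x)$ has no larger power and no larger age than \eqref{eq:pair}. Thus $a_2=a_1$ in that case.

\noindent\textbf{Upper bound:}
Given a schedule as in \eqref{eq:pair} and $\delta>0$, multiply its durations and spacings by $(1+\delta)k$ and round up. Use two block codes with costs per slot at most $E(\tau)/\tau+\delta$ and $E(\tau')/\tau'+\delta$, and send the zero-cost input in between. By the coding theorem with an input constraint \cite{gallager}, the error probabilities can be made to vanish as $k\to\infty$. Errors are independent across packets, so they add $o(k)$ to the AAoI. A mixture is realized by letting $\Theta$ select the schedule. Letting $\delta\downarrow0$ and using the continuity of $a_2$, we get $\limsup A^*(k,P)/k\le a_2(P)$.

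\noindent\textbf{Lower bound:}
We may assume $a_2(P)>0$. Let $-\beta_0\le0$ be the slope of a supporting line of $a_2$ at $P$. Fix $\beta>\beta_0$ and $0<\gamma<a_2(P)+\beta_0P$. With $f=\beta E$, we then have $\Gamma>0$ everywhere. For $\lambda>0$ put
\[
f_\lambda(\tau)=\beta\inf_{p\ge0}\bigl[\tau p+\lambda(1-\tau C(p))^+\bigr].
\]

We claim that $\Gamma\ge0$ with $f=f_\lambda$ for some finite $\lambda$. If not, take points with $\Gamma<0$ along a sequence $\lambda\to\infty$. These points are bounded, and so are the values of $f_\lambda$ at them. Near-minimizers $p$ in the definition of $f_\lambda(\tau)$ therefore have $\tau p$ bounded and $\liminf\tau C(p)\ge1$. Since $C(p)/p\to0$, they are themselves bounded. Along a subsequence, the limits satisfy $\tau C(p)\ge1$, so $\beta E(\tau)$ is at most the lower limit of the values of $f_\lambda$. The same holds for $\tau'$. The limit point then has $\Gamma\le0$ with $f=\beta E$, which is a contradiction. Fix such a $\lambda$.

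Let $\delta>0$. Choose a finite set of positive powers whose largest element $S_{\max}$ satisfies $C(S_{\max})\le\delta S_{\max}$. Make it fine enough that every $p\le S_{\max}$ has an element $S\ge p$ with $C(S)\le C(p)+\delta$. Each $l_S$ is nonnegative and nondecreasing on $[0,\infty)$, so
\[
\min_Sl_S(p)\le C(p)+\delta(1+p)\qquad\text{for all }p\ge0.
\]

Use the corresponding laws from (A2) as the reference laws in \eqref{eq:L}. Define $\ell(I)$ using the index that minimizes $l_S(p_I)$, and let $\cP$ be generated by the $s_j$ and $d_j$. Steps 1 and 3 of Appendix~\ref{app:reduction} apply unchanged. In Step 2, take for each reference law the martingale of centred information densities. By (A2), its second moment at time $T$ is $\cO(T)$. Thus \eqref{eq:jumps} gives
\[
\Exp G\le2\delta(T+\Exp e_T)+\cO\bigl(\sqrt k\,\Exp N+T/\sqrt k\bigr).
\]
By \eqref{eq:feasible}, $Nk\le TC(e_T/T)+G$. Hence $\Exp N=\cO(T/k)$ and $\Exp G\le(2\delta(P+1)+o(1))T$.

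In normalized units, Jensen's inequality gives $\beta\int_{J_j}(p+\lambda g)\ge f_\lambda(\tau_j)$. Proposition~\ref{prop:serial} then yields, in the original units,
\[
\cA+\beta k(e_T+\lambda G)\ge\gamma kT-\gamma^2k^2 .
\]
Therefore $\liminf A^*_{\rm fb}(k,P)/k\ge\gamma-\beta P-2\beta\lambda\delta(P+1)$. Let $\delta\downarrow0$, and then let $\beta\downarrow\beta_0$ and $\gamma\uparrow a_2(P)+\beta_0P$. Since $A^*_{\rm fb}\le A^*$, both limits equal $a_2(P)$.

\end{document}
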